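\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\SU}{\operatorname{SU}}
\newcommand{\SO}{\operatorname{SO}}

\begin{document}

\title{Duality between Ensemble Observability and Pairwise Controllability for Conservative Systems on Closed Manifolds}
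\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ensemble of control systems receives one broadcast input and returns the integral of an observation function over an unknown population. We call the ensemble {\em resolvable} if, for every observation function, this average determines the output of every subpopulation up to an additive constant. We characterize resolvability for analytic control-affine systems on a closed manifold that are individually controllable and volume-preserving. The dynamics may depend in any analytic way on a parameter in a compact subset of $\R^d$. The result is a duality theorem: the ensemble is resolvable if and only if every two of its members are jointly controllable, in the weak sense of having no nonconstant first integral, even a generalized one. The Lie rank condition on pairs therefore suffices. If, moreover, the individuals are observable and their initial state is a function of the parameter, then one experiment of arbitrarily short duration determines both that function and the population density.

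Without an invariant volume, we prove resolvability for finite ensembles whose pairs satisfy the rank condition, and for a class of continuum ensembles with separable control vector fields. It follows that every closed analytic manifold carries an ensemble that is observable from one scalar output. In contrast, we show that only finitely many closed manifolds of each dimension carry a distinguished ensemble in the sense of Chen, and that some homogeneous spaces of $\SU(2)$ carry none.
\end{abstract}

\section{Introduction}

Ensemble estimation asks what can be learned about the members of a population of control systems when they all receive the same input and only the sum of their outputs is recorded. Magnetic resonance is the standard instance: one field drives all spins in a sample, and one coil measures their total magnetization.

For linear ensembles, transposition turns the question into one about controllability. For nonlinear ensembles, Chen~\cite{chen} showed that controllability and observability both follow from an algebraic structure, namely distinguished vector fields together with codistinguished functions. Two questions remain. Is there a direct relation between the two properties, independent of any such structure? And on which state spaces is the structure available? We address both on closed manifolds. For volume-preserving systems, the relation turns out to be an equivalence, and it involves only two individuals at a time.

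\subsection{Mathematical model}

Throughout, $M$ is a closed (compact, without boundary), connected, real analytic manifold of positive dimension. The {\bf parametrization space} $\Sigma$ is a compact subset of $\R^d$, and $Z:=\Sigma\times M$. The individual with index $\sigma\in\Sigma$ obeys
\begin{equation}\label{eq:sys}
\dot x = f_0(\sigma,x)+\sum_{i=1}^m u_i(t)f_i(\sigma,x),\qquad x\in M,
\end{equation}
where the locally integrable input $u$ is common to all individuals. The vector fields $f_i$ and all observation functions $\phi(\sigma,x)$ are analytic on a neighborhood of $Z$ in $\R^d\times M$. We write $\Phi^u_t:Z\to Z$ for the flow of~\eqref{eq:sys}.

A {\bf population} is a finite positive Borel measure $\mu$ on $Z$, which describes indices and initial states. Its output is
\begin{equation}\label{eq:out}
y^u_\mu(t):=\int_Z\phi\circ\Phi^u_t\,d\mu .
\end{equation}
The marginal $\lambda$ of $\mu$ on $\Sigma$ is the {\bf population density}. It is unknown, and it may be singular. If $\mu=\int\delta_{(\sigma,x_\sigma)}\,d\lambda(\sigma)$ for a Borel map $x_\Sigma:\sigma\mapsto x_\sigma$, we say that $\mu$ has the {\bf profile} $x_\Sigma$.

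The ensembles in~\cite{chen} have a known density, an analytic profile, and {\bf separable} dynamics
\begin{equation}\label{eq:sep}
\dot x=f_0(\sigma,x)+\sum_{i}\sum_{s=1}^r u_{i,s}(t)\rho_s(\sigma)X_i(x).
\end{equation}

\subsection{Two ways in which an average loses information}

{\em 1) One individual imitates another.} Take $\dot x=\sigma u$ on the circle, with $\sigma\in\{1,2\}$, $\phi(1,x)=\cos 2x$, and $\phi(2,x)=\cos x$. Unit masses at $(1,0)$ and at $(2,0)$ have the same output. The cause is a failure of controllability: if $x,x'$ are the states of the two individuals, then no input changes $2x-x'$.

{\em 2) A continuum cancels collectively.} Take $\dot x=\sigma x$ on $\C$, with $\sigma$ in the unit disc and output $\int x_\sigma(t)\,d\sigma$. Every finite subensemble is observable from the sum of its states, because exponentials are linearly independent. Yet the initial profile $x_\sigma=\sigma$ has zero output, by the mean value property.

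Our main theorem says that, for controllable volume-preserving individuals on a closed manifold, the second phenomenon cannot occur without the first. It also says that the first occurs exactly when two individuals share a conserved quantity.

\subsection{Literature review}

The closest results are due to Chen. In~\cite{chen}, observability of~\eqref{eq:sep} is proved when differentiation along the $X_i$ permutes a finite set of functions up to scaling. In~\cite{chenbloch}, the profile and the unknown density of an ensemble of Bloch equations are recovered from a spherical harmonic $\phi$ of positive degree, up to the antipodal map if the degree is even. That paper asks which other observation functions would do. Both proofs take place in a finite-dimensional space of functions on $M$, in which polynomials in $\sigma$ are generated explicitly. In our setting there need not be any such space. We know of no earlier necessary and sufficient condition for a general class of nonlinear ensembles with output~\eqref{eq:out}. For linear ensembles, see~\cite[Ch.~12]{fh}.

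Richer data are used in~\cite{zeng,nzl,ft}, where entire output distributions or their moments are measured. Ensemble controllability is studied by Lie algebraic methods in~\cite{lk,abs,zl}, and controllability and discrimination of finitely many systems on a compact simple group in~\cite{bst}. Distinguished sets are constructed in~\cite{cg}. They give distinguished vector fields on every homogeneous space of a semi-simple group, and the existence of codistinguished functions on those spaces is left open in~\cite{chen}.

We borrow several ideas. The passage to the continuum rests on Kaplansky's noncommutative Stone--Weierstrass theorem~\cite{kap}. Inputs that are universal for all analytic systems at once are due to Sontag and Wang~\cite{sw}; we give a short construction of a measurable one. The nonconservative cases use the Fourier slice theorem of tomography~\cite{nat} and a variant of Maschke's averaging of projections.

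\subsection{Outline of contribution and organization of the paper}

{\em Duality.} Section~\ref{sec:duality} contains the duality theorem (Theorem~\ref{thm:duality}) and the recovery of density and profile from one experiment (Theorem~\ref{thm:recovery}). It also gives three sufficient conditions for ensembles that are not volume-preserving (Theorem~\ref{thm:noncons}).

{\em Existence.} Section~\ref{sec:existence} shows that observable ensembles exist on every closed analytic manifold, whereas distinguished ensembles exist on only finitely many in each dimension (Theorem~\ref{thm:existence}). The question on homogeneous spaces has a negative answer.

Notation is collected in Section~\ref{sec:notation}, and the final section states what remains open.

\section{Definitions and Notations}\label{sec:notation}

\subsection{Flows, volumes, and generalized functions}

{\em 1. Flows.} For $I\subseteq\{0,\dots,m\}$, let $G_I$ be the group of transformations of $Z$ generated by the flows $e^{tf_i}$, with $i\in I$ and $t\in\R$. We write $G$ when $I$ contains all indices. Each $g\in G$ has the form $(\sigma,x)\mapsto(\sigma,g_\sigma x)$. In general, a subscript $\sigma$ denotes restriction to the fiber $\{\sigma\}\times M$. Functions on $\Sigma$ are also regarded as functions on $Z$. We put $U(g)\psi:=\psi\circ g$, and $f_{\rm w}\psi:=f_{i_1}\cdots f_{i_k}\psi$ for a word ${\rm w}=i_1\cdots i_k$.

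A system is {\bf bracket generating} if its vector fields, the drift included, and their iterated brackets span every tangent space. If the individuals are bracket generating, then $G$ is transitive on each fiber by the Chow--Rashevskii theorem.

{\em 2. Volumes.} Fix a smooth positive density $dx$ on $M$ of mass one. The ensemble is {\bf conservative} if there is a positive continuous function $p$ on $Z$, smooth in $x$, such that each $g_\sigma$ preserves $\omega_\sigma:=p(\sigma,x)\,dx$. We denote the inner product of ${\rm L}^2(\omega_\sigma)$ by $\langle\cdot,\cdot\rangle_\sigma$. A volume-preserving analytic system on a closed manifold is controllable exactly when it is bracket generating~\cite{lobry}.

{\em 3. Generalized functions.} A generalized function is a continuous linear functional on smooth densities. Diffeomorphisms and vector fields act on generalized functions by extension of their action on functions.

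\subsection{Operator algebras}

Let $\mathcal K(\cH)$ be the compact operators on a separable complex Hilbert space $\cH$. Let $\cB$ be a C*-subalgebra of ${\rm C}(\Sigma,\mathcal K(\cH))$, the norm-continuous families $b=(b_\sigma)$. Irreducible representations are understood to be nonzero. We use two facts.

\begin{enumerate}
\item[(K1)] Every irreducible representation of $\cB$ is equivalent to $b\mapsto b_\sigma|_V$ for some $\sigma\in\Sigma$ and some closed invariant subspace $V\subseteq\cH$ \cite[2.10.2 and 10.4.4]{dix}. In particular, $\cB$ is liminal.
\item[(K2)] Let $\cA$ be a C*-subalgebra of a liminal C*-algebra $\cB$. If irreducible representations of $\cB$ remain irreducible on $\cA$, and inequivalent ones remain inequivalent, then $\cA=\cB$. This is Kaplansky's theorem~\cite{kap}, \cite[11.1.6]{dix}.
\end{enumerate}

\section{Duality for Ensemble Systems}\label{sec:duality}

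\subsection{Resolvability and pairwise controllability}

Formula~\eqref{eq:out} makes sense for signed measures, that is, for differences of populations.

\begin{definition}[Resolvability]
A finite signed measure $\nu$ on $Z$ is {\bf silent} for $\phi$ if $y^u_\nu$ is constant in time for every input $u$. The ensemble is {\bf resolvable} if, for every scalar observation function $\phi$, every $\nu$ silent for $\phi$, and every Borel set $E\subseteq\Sigma$, the restriction of $\nu$ to $E\times M$ is silent for $\phi$.
\end{definition}

Thus, if two populations of a resolvable ensemble have the same output, then so do their subpopulations over any $E$, up to an additive constant. The constant cannot be removed: a function $\phi$ of $\sigma$ alone has the same value under all inputs.

The {\bf pair} $(\sigma,\tau)$, for $\sigma\ne\tau$, is the system on $M\times M$ with vector fields $(f_i(\sigma,x),f_i(\tau,x'))$.

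\begin{definition}[$\cD'$-controllability]
A {\bf first integral} of a control-affine system is a generalized function annihilated by all its vector fields. The system is {\bf $\cD'$-controllable} if every first integral is constant.
\end{definition}

This notion compares with the usual ones as follows.

\begin{lemma}\label{lem:compare}
On a closed connected manifold, a bracket generating system is $\cD'$-controllable. A system whose flows preserve a Riemannian metric is $\cD'$-controllable if and only if all its reachable sets are dense.
\end{lemma}

\begin{proof}
A first integral is annihilated by all brackets. If these span, it is annihilated by every vector field and is constant.

In the isometric case, the closure of the semigroup of flows is a closed subsemigroup of a compact Lie group, hence a compact Lie group. The first integrals are its invariant generalized functions. If the group is transitive, they are constant. Otherwise, the distance to an orbit is a nonconstant first integral.
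\end{proof}

For instance, two rotors $\dot x=\sigma u$ and $\dot x'=\tau u$ with $\sigma/\tau$ irrational form a pair that is $\cD'$-controllable but not bracket generating.

\subsection{The duality theorem and ensemble observability}

The main result of the paper is the following.

\begin{theorem}[Duality]\label{thm:duality}
Suppose that the ensemble~\eqref{eq:sys} is conservative and that every individual is bracket generating. Then the following are equivalent:
\begin{enumerate}
\item[1)] The ensemble is resolvable.
\item[2)] Every subensemble with two members is resolvable.
\item[3)] Every pair is $\cD'$-controllable.
\end{enumerate}
In particular, the ensemble is resolvable if every pair is bracket generating.
\end{theorem}

To state the consequence for state estimation, we fix one input. Let $\mathcal U$ be the set of measurable maps $[0,1]\to[-1,1]^m$, with the ${\rm L}^1$-distance. Let $v_1,v_2,\dots$ list a countable dense subset of $\mathcal U$, each element infinitely often. Put $\epsilon_j:=1/j!$ and
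\[
u^*(t):=v_j(t/\epsilon_j)\quad\text{for }\epsilon_{j+1}<t\le\epsilon_j .
\]
This input depends only on $m$. We write $x\sim_\sigma x'$ if individual $\sigma$ produces the same output from $x$ and from $x'$ under every input. The individual is {\bf observable} if $\sim_\sigma$ is equality.

\begin{theorem}[Observability]\label{thm:recovery}
Suppose that the ensemble is resolvable and that every individual is bracket generating. Let $\phi$ take values in $\R^l$, with $\phi_\sigma$ nonconstant for every $\sigma$. Let $\mu$ be a population with density $\lambda$ and profile $x_\Sigma$. Let $\bar\mu$ be any population whose output under $u^*$ agrees with that of $\mu$ on some interval $[0,T]$, $0<T\le1$. Then:
\begin{enumerate}
\item[1)] $\bar\mu(Z)\ge\mu(Z)$, with equality if $\bar\mu$ also has a profile.
\item[2)] In case of equality, $\bar\mu$ has density $\lambda$ and is concentrated on $\{(\sigma,x)\mid x\sim_\sigma x_\sigma\}$.
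\end{enumerate}
In particular, if every individual is observable, then the output determines $\lambda$, and it determines $x_\sigma$ for $\lambda$-almost every $\sigma$.
\end{theorem}

With observable individuals, $\mu$ is thus the unique solution of a linear program: minimize the total mass among the populations that fit the data. For continuous profiles and a density of full support, ``almost every'' becomes ``every'', and we obtain ensemble observability as defined in~\cite{chen}.

\begin{example}[Spin and quantum ensembles]
Let a compact connected Lie group with simple Lie algebra $\fk$ act transitively on $M$. Let the $f_i(\sigma,\cdot)$ be induced by elements $A_i(\sigma)$ that generate $\fk$. The case $\fk=\su(N)$ describes $N$-level quantum systems. By Goursat's lemma, the elements $(A_i(\sigma),A_i(\tau))$ generate either $\fk\oplus\fk$ or the graph of an automorphism. Hence the ensemble is resolvable as soon as no two of the tuples $(A_0(\sigma),\dots,A_m(\sigma))$ are related by an automorphism.

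Consider in particular the Bloch equations on $S^2$,
\[
\dot x=\big(\sigma_1\Omega_{12}+\sigma_2u_1\Omega_{13}+\sigma_2u_2\Omega_{23}\big)x,\qquad \sigma_2>0,
\]
where $\Omega_{ij}$ generates the rotations of the $ij$-plane. An automorphism of $\mathfrak{so}(3)$ relating $\sigma$ to $\tau$ preserves lengths, so $\sigma_2=\tau_2$. It then fixes two generators, so $\sigma=\tau$. Thus the ensemble is resolvable.

Let $\phi$ be any nonconstant analytic function on $S^2$. The relation $\sim_\sigma$ is closed and $\SO(3)$-invariant. The only closed subgroup strictly between $\SO(2)$ and $\SO(3)$ is ${\rm O}(2)$. So $\sim_\sigma$ identifies antipodal points if $\phi$ is even, and it is equality otherwise. Consequently, the output always determines the density, and it determines the profile if and only if $\phi$ is not even. This answers the question of~\cite{chenbloch} for all analytic observation functions.
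\end{example}

\subsection{Three preliminary lemmas}

No invariant volume is assumed in this subsection. The first lemma replaces inputs by group elements.

\begin{lemma}\label{lem:silent}
For a finite signed measure $\nu$ and a scalar $\phi$, the following are equivalent:
\begin{enumerate}
\item[a)] $\nu$ is silent;
\item[b)] $y^{u^*}_\nu$ is constant on some interval $[0,T]$ with $T>0$;
\item[c)] $c({\rm w}):=\int f_{\rm w}\phi\,d\nu$ vanishes for every nonempty word ${\rm w}$;
\item[d)] $\int\phi\circ g\,d\nu$ does not depend on $g\in G$.
\end{enumerate}
In particular, if $\nu$ is silent, then so is $g_*\nu$ for every $g\in G$.
\end{lemma}

\begin{proof}
Clearly a) implies b). Assume b), and suppose that $k\ge1$ is the least length of a nonempty word with $c({\rm w})\neq0$. For $v\in\mathcal U$, with zeroth component set to $1$, define
\[
Q(v):=\sum_{i_1,\dots,i_k}c(i_1\cdots i_k)\int_{0<s_1<\dots<s_k<1}v_{i_1}(s_1)\cdots v_{i_k}(s_k)\,ds .
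\]
Iterating the fundamental theorem of calculus along trajectories gives
\[
y^{u^*}_\nu(\epsilon)-y^{u^*}_\nu(0)=\epsilon^kQ\big(u^*(\epsilon\,\cdot)\big)+O(\epsilon^{k+1}).
\]
Hence $Q(u^*(\epsilon_j\,\cdot))\to0$. The input $u^*(\epsilon_j\,\cdot)$ agrees with the $j$th element of our list outside an interval of length $1/(j+1)$. Since $Q$ is continuous on $\mathcal U$, it vanishes identically.

Now let $v$ take constant values $a^1,\dots,a^k$ on consecutive intervals of lengths $t_1,\dots,t_k$. Then $Q(v)$ is a homogeneous polynomial in $t$. It vanishes on the simplex, hence identically. The coefficient of $t_1\cdots t_k$ is $\sum c(i_1\cdots i_k)a^1_{i_1}\cdots a^k_{i_k}$, with all $a^j_0=1$. The vectors $(1,a)$, $a\in[-1,1]^m$, span $\R^{m+1}$, so every $c(i_1\cdots i_k)$ is zero. This contradiction proves c).

Assume c). The function $t\mapsto\int\phi\circ e^{t_1f_{i_1}}\circ\dots\circ e^{t_kf_{i_k}}\,d\nu$ is analytic on $\R^k$, because the integrand is jointly analytic and $Z$ is compact. Its derivatives of positive order at the origin are among the numbers $c({\rm w})$. So it is constant, which is d).

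Finally, $\Phi^u_t$ is a uniform limit of elements of $G$: approximate $u$ by piecewise constant inputs and use the Lie--Trotter formula. So d) implies a).
\end{proof}

The second lemma builds smoothing operators out of flows. Let $I$ be such that $\{f_i\}_{i\in I}$ is bracket generating on every fiber. Iterated brackets are derivatives, with respect to the flow times, of the fields $g_*f_i$ with $g\in G_I$ and $i\in I$. These fields therefore span the tangent space of the fiber at every point of $Z$. By compactness, finitely many of them do, say $h_1,\dots,h_N$. Since $e^{tg_*f_i}=g\,e^{tf_i}g^{-1}$, we have
\[
\gamma_t:=e^{t_1h_1}\circ\dots\circ e^{t_Nh_N}\in G_I,\qquad t\in\R^N .
\]
Let $k_\epsilon$ be a smooth probability density supported in $\{|t|\le\epsilon\}$, with $k_\epsilon(0)>0$. Define
\[
S^\epsilon:=\int k_\epsilon(t)\,U(\gamma_t)\,dt .
\]

\begin{lemma}\label{lem:smooth}
For small $\epsilon>0$ and $\psi\in{\rm C}(Z)$, the following hold:
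\begin{enumerate}
\item[1)] $(S^\epsilon\psi)(\sigma,x)=\int s_\epsilon(\sigma,x,x')\psi(\sigma,x')\,dx'$, where $s_\epsilon$ is smooth, nonnegative, and positive for $x=x'$.
\item[2)] $S^\epsilon\psi\to\psi$ uniformly as $\epsilon\to0$.
\item[3)] As $j\to\infty$, $(S^\epsilon)^j\psi$ converges uniformly to a function $\bar\psi$ of $\sigma$ alone.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $(\sigma,x,t)\mapsto(\sigma,x,\gamma_{t,\sigma}x)$ is a submersion near $Z\times\{0\}$. Integration along its fibers gives 1). Item 2) follows from uniform continuity.

For 3), note that $s_\epsilon$ is positive whenever $x$ and $x'$ are within a fixed distance. Since $M$ is compact and connected, some power of $S^\epsilon$ has a kernel bounded below by a constant $\delta>0$. That power multiplies the oscillation on each fiber by at most $1-\delta$. Also, $S^\epsilon$ neither increases the maximum nor decreases the minimum on a fiber. This proves 3).
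\end{proof}

The third lemma reduces resolvability to a single identity.

\begin{lemma}\label{lem:reduce}
Let $I$ be as above. Suppose that
\begin{equation}\label{eq:key}
\int\chi\,(\phi\circ h-\phi)\,d\nu=0
\end{equation}
for every $\phi$, every $\nu$ silent for $\phi$, every $\chi\in{\rm C}(\Sigma)$, and every $h=e^{tf_i}$ with $i\in I$ and $t\in\R$. Then the ensemble is resolvable.
\end{lemma}

\begin{proof}
We have $\phi\circ hh'-\phi=(\phi\circ h-\phi)\circ h'+(\phi\circ h'-\phi)$, and $h'_*\nu$ is silent. So~\eqref{eq:key} extends to all $h\in G_I$. Averaging over $h$ gives $\int\chi\phi\,d\nu=\int\chi\,(S^\epsilon)^j\phi\,d\nu$ for all $j$, and hence $\int\chi\phi\,d\nu=\int\chi\bar\phi\,d\nu$.

Apply this to $g_*\nu$ for $g\in G$. That measure is silent and has the same marginal on $\Sigma$ as $\nu$. Therefore $\int\chi\,(\phi\circ g)\,d\nu=\int\chi\bar\phi\,d\nu$ does not depend on $g$. As $\chi$ is arbitrary, the signed measure $E\mapsto\int_{E\times M}(\phi\circ g-\phi)\,d\nu$ on $\Sigma$ is zero. Lemma~\ref{lem:silent} completes the proof.
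\end{proof}

\subsection{Analysis and proof of Theorem~\ref{thm:duality}}

We prove that 3) implies 1) in a form that involves only some of the vector fields.

\begin{proposition}\label{prop:suff}
Suppose that, for some $I$, the ensemble with vector fields $\{f_i\}_{i\in I}$ is conservative, has bracket generating individuals, and has $\cD'$-controllable pairs. Then the ensemble~\eqref{eq:sys} is resolvable.
\end{proposition}

\begin{proof}
The idea is to show that linear combinations of flows can imitate multiplication by any continuous function of $\sigma$.

{\em Step 1: An algebra of flows.} Let $\cM$ consist of the finite sums of operators
\[
a=\int U\big(e^{t_1f_{i_1}}\circ\dots\circ e^{t_kf_{i_k}}\big)\,d\kappa(t),
\]
where $i_1,\dots,i_k\in I$ and $\kappa$ is a compactly supported complex measure on $\R^k$. This is an algebra, and it contains $S^\epsilon$. Each $a$ acts on ${\rm C}(Z)$, and it acts on the fiber over $\sigma$ as a bounded operator $a_\sigma$ on $\cH:={\rm L}^2(M;\C)$. For $h\in G_I$, the operator $U(h)_\sigma$ is unitary for $\langle\cdot,\cdot\rangle_\sigma$. So $\cM$ is closed under fiberwise adjoints.

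The function $a1$ is a constant, namely the sum of the masses of the measures $\kappa$. Hence $\cM_0:=\{a\in\cM\mid a1=0\}$ is a self-adjoint ideal. By Lemma~\ref{lem:silent} and Fubini's theorem,
\begin{equation}\label{eq:kill}
\int a\phi\,d\nu=0\quad\text{for all }a\in\cM_0\text{ and all }\nu\text{ silent for }\phi.
\end{equation}

Let $\cC$ be the C*-algebra of norm-continuous families of compact operators on $\cH$, with norm and adjoint at $\sigma$ taken with respect to $\langle\cdot,\cdot\rangle_\sigma$. Conjugation by $\sqrt{p_\sigma}$ identifies it with ${\rm C}(\Sigma,\mathcal K(\cH))$. Define two C*-subalgebras $\cA\subseteq\cB$ of $\cC$ by
\[
\cA:=\overline{\cM_0\cap\cC},\qquad 
\cB:=\overline{\operatorname{Span}}\,\{\chi a\mid\chi\in{\rm C}(\Sigma),\ a\in\cA\}.
\]
For $h\in G_I$, the family $U(h)_\sigma$ is bounded and strongly continuous in $\sigma$. Therefore $U(h)\,\cC\subseteq\cC$, and so $U(h)\cA\subseteq\cA$. By Lemma~\ref{lem:smooth}, $S^\epsilon\in\cC$, and hence $(U(h)-1)S^\epsilon\in\cA$.

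{\em Step 2: The algebras $\cA$ and $\cB$ coincide.} We check the hypotheses of (K2). By (K1), an irreducible representation of $\cB$ has the form $b\mapsto b_\sigma|_V$. Since $(\chi a)_\sigma=\chi(\sigma)a_\sigma$, the operators $a_\sigma$ with $a\in\cA$ are dense among the $b_\sigma$ with $b\in\cB$. So the restriction to $\cA$ is irreducible.

Let $b\mapsto b_\tau|_{V'}$ be a second irreducible representation. Suppose that a unitary $J:V'\to V$ satisfies $Ja_\tau=a_\sigma J$ on $V'$ for all $a\in\cA$. If $\sigma=\tau$, then $J$ intertwines every $\chi a$, so the two representations of $\cB$ are equivalent. It remains to exclude $\sigma\ne\tau$.

By irreducibility, $V'$ is the closed span of the vectors $a_\tau v$ with $a\in\cA$ and $v\in V'$. Since $a^*_\tau1=0$, the space $V'$ is orthogonal to the constants. Since $U(h)a\in\cA$ for $h\in G_I$, the space $V'$ is invariant under $U(h)_\tau$, and
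\[
J\,U(h)_\tau\,a_\tau v=U(h)_\sigma\,a_\sigma Jv=U(h)_\sigma\,J\,a_\tau v .
\]
Extend $J$ by zero on the orthogonal complement of $V'$, which is also invariant. Then $J\ne0$, $J1=0$, and $J\,U(h)_\tau=U(h)_\sigma J$ on $\cH$.

By the Schwartz kernel theorem, there is a generalized function $\Theta$ on $M\times M$ such that, for smooth $\alpha$ and $\beta$,
\[
\int\alpha\,(J\beta)\,d\omega_\sigma=\iint\Theta(x,x')\,\alpha(x)\beta(x')\,d\omega_\sigma(x)\,d\omega_\tau(x').
\]
The left side does not change when $(\alpha,\beta)$ is replaced by $(\alpha\circ h_\sigma,\beta\circ h_\tau)$. As the two volumes are invariant, $\Theta$ is invariant under $h_\sigma\times h_\tau$ for all $h\in G_I$. Its real and imaginary parts are thus first integrals of the pair, so $\Theta$ is constant. From $J1=0$ we get $\Theta=0$, which contradicts $J\neq0$. Hence $\cA=\cB$.

{\em Step 3: Conclusion.} Let $\nu$ be silent for $\phi$, and let $\chi\in{\rm C}(\Sigma)$ and $h\in G_I$. By Step~2, the family $b:=\chi\,(U(h)-1)S^\epsilon$ is the limit in $\cC$ of a sequence $a_j\in\cM_0\cap\cC$. The operators $S^\epsilon_\sigma$ are bounded from ${\rm L}^2(M)$ to ${\rm C}(M)$, uniformly in $\sigma$. So $S^\epsilon a_j\phi\to S^\epsilon b\phi$ uniformly on $Z$. Since $S^\epsilon a_j\in\cM_0$, equation~\eqref{eq:kill} gives
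\[
\int\chi\;S^\epsilon(U(h)-1)S^\epsilon\phi\;d\nu=0 .
\]
The $S^\epsilon$ are contractions of ${\rm C}(Z)$ that tend strongly to the identity. Letting $\epsilon\to0$ yields~\eqref{eq:key}, and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
Proposition~\ref{prop:suff} shows that 3) implies 1). Next, 1) implies 2), because an observation function on two fibers extends to $Z$ by affine interpolation in the parameter. The last assertion of the theorem follows from Lemma~\ref{lem:compare}.

It remains to show that 2) implies 3). Suppose that the pair $(\sigma,\tau)$ has a real nonconstant first integral $\Theta$. For real smooth functions $\alpha,\beta$ on $M$, put
\[
B(\alpha,\beta):=\iint\Theta(x,x')\,\alpha(x)\beta(x')\,d\omega_\sigma(x)\,d\omega_\tau(x').
\]
After subtracting a constant from $\Theta$, we have $B(1,1)=0$ and $B\ne0$. Moreover,
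\begin{equation}\label{eq:inv}
B(\alpha\circ g_\sigma,\beta\circ g_\tau)=B(\alpha,\beta),\qquad g\in G .
\end{equation}

Let $h_1,\dots,h_N$ be the spanning fields chosen before Lemma~\ref{lem:smooth}, and put $\Delta:=\sum_jh_j^2$. On each fiber, $\Delta$ is elliptic, has analytic coefficients, and is symmetric with respect to the invariant volume. So its eigenspaces are finite-dimensional and consist of analytic functions. They span a dense subspace of ${\rm C}^\infty(M)$, and the kernel consists of the constants. Differentiating~\eqref{eq:inv} along the flows of the $h_j$ gives $B(\Delta_\sigma\alpha,\beta)=B(\alpha,\Delta_\tau\beta)$. Thus $B$ vanishes on any two eigenfunctions with different eigenvalues.

Choose an eigenfunction $\beta$ of $\Delta_\tau$ with $B(\cdot,\beta)\ne0$. Then $B(\cdot,\beta)=\langle\cdot,\alpha\rangle_\sigma$ for an eigenfunction $\alpha\neq0$ of $\Delta_\sigma$ with the same eigenvalue. That eigenvalue is nonzero because $B(1,1)=0$, so $\alpha$ is nonconstant. Likewise, $B(\alpha,\cdot)=\langle\cdot,\beta'\rangle_\tau$ for an eigenfunction $\beta'$. For every $g\in G$,
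\[
\langle\beta\circ g_\tau,\beta'\rangle_\tau=B(\alpha,\beta\circ g_\tau)=B(\alpha\circ g_\sigma^{-1},\beta)=\langle\alpha\circ g_\sigma^{-1},\alpha\rangle_\sigma=\langle\alpha\circ g_\sigma,\alpha\rangle_\sigma .
\]
Take $\phi_\sigma:=\alpha$, $\phi_\tau:=\beta$, and $\nu:=\delta_\sigma\otimes\alpha\,\omega_\sigma-\delta_\tau\otimes\beta'\omega_\tau$. By Lemma~\ref{lem:silent}, $\nu$ is silent. If its part over $\sigma$ were silent too, then $\langle\alpha\circ g_\sigma,\alpha\rangle_\sigma=\langle\alpha,\alpha\rangle_\sigma$ for all $g$. This forces $\alpha\circ g_\sigma=\alpha$, so $\alpha$ would be constant by transitivity. Hence the subensemble $\{\sigma,\tau\}$ is not resolvable.
\end{proof}

\begin{remark}
Resolvability yields linear estimators that do not depend on the population. Fix $T\in(0,1]$, $\chi\in{\rm C}(\Sigma)$, an input $u$, and a time $s$. By Lemma~\ref{lem:silent}, a signed measure that annihilates $\phi\circ\Phi^{u^*}_t$ for all $t\le T$ is silent. It therefore annihilates $\chi\,(\phi\circ\Phi^u_s-\phi)$. By the Hahn--Banach theorem, for each $\epsilon>0$ there are finitely many times $t_j\le T$ and weights $c_j$ such that
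\[
\Big|\int\chi\,(\phi\circ\Phi^u_s-\phi)\,d\mu-\sum_jc_j\,y^{u^*}_\mu(t_j)\Big|\le\epsilon\,\mu(Z)\quad\text{for every population }\mu.
\]
\end{remark}

\subsection{Proof of Theorem~\ref{thm:recovery}}

Let $\bar\lambda$ be the density of $\bar\mu$, and let $\pi_\sigma$ be the conditional probability measure of $\bar\mu$ on the fiber over $\sigma$. Let $a$ and $\bar a$ be the derivatives of $\lambda$ and $\bar\lambda$ with respect to $\lambda+\bar\lambda$. By Lemma~\ref{lem:silent}, $\mu-\bar\mu$ is silent for each component of $\phi$. By resolvability, for each $g\in G$ and $(\lambda+\bar\lambda)$-almost every $\sigma$,
\begin{equation}\label{eq:fiber}
a(\sigma)\,\phi_\sigma(g_\sigma x_\sigma)=\bar a(\sigma)\int\phi_\sigma\circ g_\sigma\,d\pi_\sigma+c(\sigma),
\end{equation}
where $c(\sigma)\in\R^l$ is defined by the case $g={\rm id}$. Using rational flow times and continuity, we may take the exceptional set independent of $g$.

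By transitivity, $g_\sigma x_\sigma$ can be placed at a maximum or at a minimum of the component $\phi^j_\sigma$. Then~\eqref{eq:fiber} gives
\begin{equation}\label{eq:maxmin}
(a-\bar a)\max\phi^j_\sigma\;\le\;c^j\;\le\;(a-\bar a)\min\phi^j_\sigma .
\end{equation}
Some component is nonconstant, so $a\le\bar a$ almost everywhere. Hence $\mu(Z)\le\bar\mu(Z)$. If $\bar\mu$ has a profile, the reverse inequality follows by symmetry. This proves 1).

If the masses agree, then $a=\bar a=1/2$ almost everywhere, so $\bar\lambda=\lambda$. By~\eqref{eq:maxmin}, $c=0$. Fix a $\sigma$ at which these facts hold, so that
\[
\int\phi_\sigma\circ g_\sigma\,d\pi_\sigma=\phi_\sigma(g_\sigma x_\sigma),\qquad g\in G.
\]
We finish with a standard extreme point argument. Let $\psi_1,\psi_2,\dots$ be a uniformly dense sequence among the functions $\phi^j_\sigma\circ g_\sigma$. Put $M_0:=M$, and let $M_k$ be the set of maximizers of $\psi_k$ on $M_{k-1}$. The intersection $M_\infty$ of these compact sets is nonempty. Every $\psi_k$ is constant on it, so its points are equivalent under $\sim_\sigma$.

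Choose $g$ with $g_\sigma x_\sigma\in M_\infty$, and put $\pi':=(g_\sigma)_*\pi_\sigma$. Then
\[
\int\psi_k\,d\pi'=\psi_k(g_\sigma x_\sigma)=\max_{M_{k-1}}\psi_k .
\]
By induction, $\pi'(M_k)=1$ for all $k$, and so $\pi'(M_\infty)=1$. The relation $\sim_\sigma$ is $G$-invariant by Lemma~\ref{lem:silent}. Hence $\pi_\sigma$ is concentrated on the class of $x_\sigma$, which proves 2). \qed

\subsection{Ensembles without an invariant volume}

We now give sufficient conditions that allow the flows to contract volume. In each case the individuals are bracket generating, so Theorem~\ref{thm:recovery} applies.

\begin{theorem}\label{thm:noncons}
The ensemble is resolvable in each of the following cases:
\begin{enumerate}
\item[1)] The drift is arbitrary, and the control vector fields alone satisfy the hypotheses and item~3) of Theorem~\ref{thm:duality}.
\item[2)] The ensemble has the form~\eqref{eq:sep}, with arbitrary drift. The $X_i$ are bracket generating, $\rho_1$ vanishes nowhere, and $\theta:=(\rho_2/\rho_1,\dots,\rho_r/\rho_1)$ is injective on $\Sigma$.
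\item[3)] The set $\Sigma$ is finite, with at least two points, and every pair is bracket generating.
\end{enumerate}
\end{theorem}

In 2), it would not suffice that the $\rho_s$ separate points, as the two rotors of the introduction show.

\begin{proof}
Item 1) is Proposition~\ref{prop:suff} with $I=\{1,\dots,m\}$.

{\em Proof of 2).} We apply Lemma~\ref{lem:reduce} to the fields $\rho_1X_i$. Fix $i$ and a silent $\nu$, and put $\Psi(t,z):=\phi(e^{t\rho_1X_i}z)$. The fields $\rho_1X_i,\dots,\rho_rX_i$ commute. So, by Lemma~\ref{lem:silent},
\begin{equation}\label{eq:radon}
\int\Psi\big(a+b\cdot\theta(\sigma),z\big)\,d\nu(z)\quad\text{is independent of }(a,b)\in\R\times\R^{r-1},
\end{equation}
where $z=(\sigma,x)$. Let $\chi\in{\rm C}^\infty_c(\R^{r-1})$, and let $\zeta$ be a Schwartz function with $\hat\zeta\in{\rm C}^\infty_c(\R\setminus\{0\})$. Define a Schwartz function $L$ on $\R\times\R^{r-1}$ by $\hat L(\xi,\eta):=\hat\zeta(\xi)\chi(\eta/\xi)$. Its integral is zero. Taking Fourier transforms in $t$ shows that
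\[
\int L(t-b\cdot\theta,b)\,db=\chi(\theta)\,\zeta(t),\qquad\theta\in\R^{r-1}.
\]
Integrating~\eqref{eq:radon} against $L$ therefore gives
\[
\int\zeta(t)F(t)\,dt=0,\qquad\text{where }F(t):=\int\chi(\theta(\sigma))\,\Psi(t,z)\,d\nu(z).
\]
As $\zeta$ is arbitrary, $\hat F$ is supported at the origin. So $F$ is a polynomial, and being bounded it is constant. This is~\eqref{eq:key} for $\chi\circ\theta$. Since $\theta$ is injective, such functions are dense in ${\rm C}(\Sigma)$.

{\em Proof of 3).} Choose the fields $h_1,\dots,h_N$ so that they span the tangent spaces of all pairs, and fix a small $\epsilon$. In the real Hilbert space $\bigoplus_\sigma{\rm L}^2(M)$, let $W$ be the closed span of the functions $\phi\circ g$, and let $W_0$ be the closed span of the functions $\phi\circ g-\phi$, for $g\in G$. The operators $U(g)$ are bounded and invertible, and they preserve $W$. Let $P$ be the orthogonal projection onto $W$, and put
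\[
\cT A:=\int k_\epsilon(t)\,U(\gamma_t)\,A\,U(\gamma_t)^{-1}\,dt,\qquad P_j:=\cT^jP .
\]
Each $P_j$ has range in $W$ and is the identity on $W$.

The map $\cT$ acts separately on each block of $A$. On the Schwartz kernel $\Theta$ of a block $(\sigma,\tau)$ with $\sigma\ne\tau$, it acts by
\[
(\cT\Theta)(x,x')=\int k_\epsilon(t)\,\Theta(\gamma_{t,\sigma}x,\gamma_{t,\tau}x')\,\operatorname{Jac}\gamma_{t,\tau}(x')\,dt .
\]
As in Lemma~\ref{lem:smooth}, this is an integral operator on $M\times M$ with a smooth nonnegative kernel, and some power of it has a strictly positive kernel.

By the Markov--Kakutani theorem, the map $\pi\mapsto\int k_\epsilon(t)(\gamma_{t,\tau}^{-1})_*\pi\,dt$ fixes a probability measure on $M$. Write that measure as $q(x')\,dx'$. Regarded as a generalized function on $M\times M$, $q$ is fixed by $\cT$. So it is smooth and strictly positive. The operator $\Theta\mapsto q^{-1}\cT(q\Theta)$ fixes the constants, and the argument for Lemma~\ref{lem:smooth}, item~3), applies to it. Hence $\cT^j\Theta$ converges uniformly to a constant multiple of $q(x')$.

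Thus the off-diagonal blocks of $P_j$ converge to operators whose values are constant functions. For $\chi\in{\rm C}(\Sigma)$, the difference $P_j(\chi\phi)-\chi\phi=(P_j\chi-\chi P_j)\phi$ involves only those blocks. In the limit, $\chi\phi+c\in W$ for some function $c$ of $\sigma$ alone. For $h\in G$, the operator $U(h)-1$ annihilates $c$ and maps $W$ into $W_0$. So $\chi(\phi\circ h-\phi)\in W_0$.

If $\nu$ is silent, then for small $\delta>0$ the functional $\psi\mapsto\int S^\delta\psi\,d\nu$ is ${\rm L}^2$-continuous and vanishes on $W_0$. Apply it to $\chi(\phi\circ h-\phi)$ and let $\delta\to0$. This gives~\eqref{eq:key}.
\end{proof}

\section{Existence of Observable and of Distinguished Ensembles}\label{sec:existence}

We recall the definitions of~\cite{chen}. A finite set of vector fields $\{X_i\}$ is {\bf distinguished} if it spans every tangent space, each $[X_i,X_j]$ is a real multiple of a member, and each member is a nonzero multiple of such a bracket. A finite set of functions $\{\phi^j\}$ is {\bf weakly codistinguished} to it if the $d\phi^j$ span every cotangent space, each $X_i\phi^j$ is a real multiple of a member, and each member is a nonzero multiple of such a derivative. A {\bf distinguished ensemble} is a system~\eqref{eq:sep} with such vector fields and observation functions, in which the $\rho_s$ separate points and one of them vanishes nowhere.

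\begin{theorem}\label{thm:existence}
The following hold for closed connected analytic manifolds:
\begin{enumerate}
\item[1)] For every $M$, $\Sigma$, and drift $f_0$, there is an ensemble~\eqref{eq:sep} with one scalar output that determines the density and the profile, in the sense of Theorem~\ref{thm:recovery}.
\item[2)] In each dimension, only finitely many $M$, up to diffeomorphism, carry a distinguished ensemble.
\item[3)] If a three-dimensional $M$ carries a distinguished ensemble, then every element of $\pi_1(M)$ has order dividing $4$.
\end{enumerate}
\end{theorem}

For example, the lens space $\SU(2)/\mathbb Z_3$ and the Poincar\'e homology sphere are homogeneous spaces of a compact simple group. They have distinguished vector fields by~\cite{chen}, but no choice of these admits weakly codistinguished functions.

\subsection{Rigidity of distinguished sets}

Let $\{X_i\}$ and $\{\phi^j\}$ be as above, on a closed manifold $M$. Denote their real spans by $\fk$ and $V$.

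\begin{lemma}\label{lem:compact}
The Lie algebra $\fk$ is compact and semi-simple. The associated simply connected compact group $K$ acts transitively on $M$, and $M$ covers an orbit $K/H$ in $V^*$.
\end{lemma}

\begin{proof}
The space $V$ is finite-dimensional and $\fk$-invariant, so it is invariant under composition with the flows of $\fk$. These preserve the supremum norm, and hence some inner product on $V$. The action of $\fk$ on $V$ is faithful because the $d\phi^j$ span. So $\fk$ is a perfect subalgebra of $\mathfrak{so}(V)$, and is therefore compact and semi-simple.

Since $M$ is closed, the action of $\fk$ integrates to an action of $K$. It is transitive because the $X_i$ span. The evaluation map $M\to V^*$ is an equivariant immersion, hence a covering of an orbit.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:compact}, the control vector fields of a distinguished ensemble on a closed manifold preserve a volume. Their Lie algebra contains the product of each $X_i$ with each monomial of positive degree in the $\rho_s$, so they are bracket generating on every pair. These ensembles are therefore covered by item~1) of Theorem~\ref{thm:noncons}.
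\end{remark}

\begin{lemma}\label{lem:spin}
Every nonzero $X_i$ is a multiple of the first element of a triple $e_1,e_2,e_3$ in $\fk$ with $[e_1,e_2]=e_3$, $[e_2,e_3]=e_1$, and $[e_3,e_1]=e_2$, such that only the spins $0,\frac12,1,2$ of this copy of $\su(2)$ occur in $V^\C$.
\end{lemma}

\begin{proof}
We start with an observation. Suppose that a skew-symmetric operator $A$ maps each member of a finite set of vectors to a multiple of a member. Then, for each member $v$, the vector $Av$ is zero or an eigenvector of $A^2$ with negative eigenvalue. Indeed, if $Av$ had components for two different negative eigenvalues, then the vectors $A^{2k+1}v$ would lie on infinitely many lines. So $v$ involves only the eigenvalues $0$ and $\pm{\rm i}a$ of $A$, for a single $a>0$.

Let $Y_1$ be a nonzero member of $\{X_i\}$. It is a multiple of a bracket $[X,X']$ of members. Put $Y_2:=[X,Y_1]$. The observation, applied to $\ad X$ and $X'$, gives $[X,Y_2]=-a^2Y_1$ with $a>0$. So $Y_2$ is a nonzero multiple of a member. Now apply the observation to $\ad Y_1$ and to $\ad Y_2$, each with the member $X$. We obtain
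\[
[Y_1,[Y_1,Y_2]]=-b^2Y_2,\qquad[Y_2,[Y_2,Y_1]]=-c^2Y_1,\qquad b,c>0 .
\]
Then $e_1:=Y_1/b$, $e_2:=Y_2/c$, and $e_3:=[e_1,e_2]$ satisfy the stated relations. All three are multiples of members.

Suppose that $V^\C$ has an irreducible quotient of spin $\ell\notin\{0,\frac12,1,2\}$. Its weights, that is, the eigenvalues of $-{\rm i}e_3$, are $-\ell,-\ell+1,\dots,\ell$. By the observation, the image of each $\phi^j$ has weights in a set $\{0,\pm a\}$. These images span, so one of them, say $v$, has a nonzero component $v_{\ell-1}$ of weight $\ell-1$.

Let $E_+$ and $E_-$ be the raising and lowering operators among $e_1\pm{\rm i}e_2$. The two vectors $(E_+\pm E_-)v$ are multiples of $e_1v$ and $e_2v$, hence of images of members of $\{\phi^j\}$. Both have the nonzero component $E_+v_{\ell-1}$ of weight $\ell$. So their weights lie in $\{0,\pm\ell\}$. This set does not contain $\ell-2$, and therefore
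\[
E_+v_{\ell-3}\pm E_-v_{\ell-1}=0\quad\text{for both signs}.
\]
Hence $E_-v_{\ell-1}=0$. This is impossible, because $\ell-1$ is not the lowest weight.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:existence}}

{\em Proof of 1).} Embed $M$ analytically in a Euclidean space~\cite{morrey}. Let the $X_i$ be the tangential projections of the coordinate vector fields. Take $\rho:=(1,\sigma_1,\dots,\sigma_d)$, and $\phi(x):=|x-x_0|^2$ for a point $x_0\in M$. The ensemble is resolvable by item~2) of Theorem~\ref{thm:noncons}. If $x\sim_\sigma x'$, choose $g$ with $g_\sigma x=x_0$. Then $\phi(g_\sigma x')=0$, so $x'=x$. Thus every individual is observable, and Theorem~\ref{thm:recovery} applies.

{\em Proof of 2).} Let $n=\dim M$. The group $K$ preserves a Riemannian metric on $M$, so $\dim\fk\le n(n+1)/2$. This leaves finitely many $\fk$.

Let $\sum n_k\varpi_k$ be the highest weight of an irreducible summand of $V^\C$, written in the fundamental weights. Fix a simple ideal $\fk_1$. Some $X_i$ has a nonzero component in $\fk_1$; take its triple from Lemma~\ref{lem:spin}. Let $h$ be the dominant conjugate of $-2{\rm i}e_1$. In every finite-dimensional representation, $h$ has integer eigenvalues, placed symmetrically about zero. The number $\varpi_k(h)$ is the largest eigenvalue in the $k$th fundamental representation. So it is a nonnegative integer, and it is positive if $\varpi_k$ belongs to $\fk_1$. By Lemma~\ref{lem:spin}, $\sum n_k\varpi_k(h)\le4$. As $\fk_1$ is arbitrary, $n_k\le4$ for all $k$.

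Thus only finitely many irreducible representations can occur in $V^\C$. Since $V$ embeds in the functions on $K$, the Peter--Weyl theorem bounds their multiplicities. This leaves finitely many representations $V$. A finite-dimensional representation of a compact Lie group has finitely many orbit types~\cite[Ch.~IV]{bredon}. Each orbit $K/H$ has the finite fundamental group $\pi_0(H)$, and hence finitely many connected covers. By Lemma~\ref{lem:compact}, $M$ is one of them.

{\em Proof of 3).} Here $\dim\fk\le6$, so $\fk$ is $\su(2)$ or $\su(2)\oplus\su(2)$. In the second case the isometry group has maximal dimension, and $M$ is $S^3$ or $\R{\rm P}^3$ \cite[Ch.~II, Thm.~3.1]{kob}.

In the first case, $H$ is the finite stabilizer in $\SU(2)$ of a vector $\xi\in V^*$, and $\pi_1(M)$ is a subgroup of $H$. Write an element of $H$ as $\exp(te)$, with $e$ conjugate to $e_3$. The circle $\exp(\R e)$ does not fix $\xi$. By Lemma~\ref{lem:spin}, $\xi$ therefore has a nonzero component of some weight $a\in\{\pm\frac12,\pm1,\pm2\}$ for this circle. Then $at\in2\pi\mathbb Z$, so $t\in\pi\mathbb Z$. Since $\exp(4\pi e)=1$, the element has order dividing $4$. \qed

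\section{Conclusions}

For conservative analytic ensembles of controllable systems on a closed manifold, we proved that the averaged output resolves the population if and only if every pair of individuals is $\cD'$-controllable. Ensemble observability, with unknown density and from one experiment, then follows from two classical finite-dimensional tests: the rank condition for two individuals and observability of one. We also showed that distinguished ensembles exist on only finitely many closed manifolds of each dimension, while observable ensembles exist on all of them.

Some questions are not settled here. We do not know whether the rank condition on pairs implies resolvability for an arbitrary continuum ensemble without an invariant volume. Theorem~\ref{thm:noncons} proves this for finite ensembles, but the convergence used there is not controlled as two indices approach each other. Noncompact state spaces, which~\cite{chen} allows, are not treated. Finally, our results concern exact data, and they give no rate of stability under noise.

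\end{document}
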